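\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand*{\W}{\Omega}
\newcommand*{\eps}{\epsilon}
\newcommand*{\be}{\bar\epsilon}
\newcommand*{\E}{\mathrm{E}}
\newcommand*{\norm}[1]{\lVert #1\rVert}
\newcommand*{\NL}{N_{\mathrm{Lip}}}
\newcommand*{\Nl}{N_{\mathrm{loc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Price of Early Termination in\\ Global Continuous Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a black-box global optimizer loses by aborting every evaluation that falls more than a margin $L$ below the best value found so far. The LOGO-OP planning algorithm uses this rule, but its loss bound holds only if the margin never hides the optimal cell. We remove that condition. For near-optimality dimension $0<d<D$, where $D$ is the dimension of the domain, we determine the minimax number of evaluations up to logarithmic factors, for every margin and accuracy $\eps$. At $L=0$, deterministic algorithms are no better than grid search, and under local smoothness alone, randomization gains at most logarithmic factors. For Lipschitz functions, however, the randomized complexity is $\Theta(\eps^{-d^*})$, where $d^*$ is an explicit weighted harmonic mean of $d$ and $D$ whose form changes at $d=D-1$. It is attained by a new algorithm that deliberately holds its best value down. For $d=0$, a variant reaches loss $\exp(-n^{1-o(1)})$ in $n$ evaluations, whereas every deterministic algorithm has worst-case loss at least of order $n^{-1/D}$.
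\end{abstract}

\section{Introduction}

Many objective functions in engineering and artificial intelligence are computed incrementally. The value of a policy accumulates along a simulated trajectory, and the running time of a solver accumulates while it runs. One can often tell, long before such an evaluation ends, that it will not beat the best value $V^+$ found so far. Stopping at that moment saves computation. It also discards the information by which a global optimizer compares the regions that are not currently winning.

Kawaguchi, Maruyama, and Zheng (2016) identified this tension when they adapted their LOGO algorithm to planning. Their LOGO-OP algorithm stops an evaluation once its value is known to be below $V^+-L$. They argued informally against the tempting choice $L=0$, and proved that LOGO keeps its loss bound if $V^+-L$ always stays below the center value of the cell containing the optimizer. For smaller margins, they obtained only consistency. This suggests a question that, to our knowledge, has not been studied: \emph{with a given margin $L$, how fast can any algorithm converge?}

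In this paper, we answer the question with a new algorithm (Sections~\ref{sec:alg} and~\ref{sec:upper}) and matching lower bounds (Section~\ref{sec:lower}). Table~\ref{tab} shows the results for $L=0$. The exponent in the last column is
\begin{equation}\label{eq:dstar}
d^*=\frac{2+D/\kappa}{1/d+1/D+1/\kappa},\qquad
\kappa=\max\{D-d,\;D^2-(D+1)d\}.
\end{equation}
It is the harmonic mean of $d$ and $D$ with weights $1$ and $1+D/\kappa$, so $d<d^*<D$. For example, $d^*=8/5$ when $D=2$ and $d=1$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
& No early & $L=0$, & $L=0$, randomized, & $L=0$, randomized,\\[-3pt]
& termination & deterministic & locally smooth & Lipschitz\\
\hline
$0<d<D$ & $\Theta(\eps^{-d})$ & $\Theta(\eps^{-D})$ & $\tilde\Theta(\eps^{-D})$ & $\Theta(\eps^{-d^*})$\\
\hline
$d=0$ & $O(\log\frac1\eps)$ & $\Theta(\eps^{-D})$ & $\le(\log\frac1\eps)^{1+o(1)}$ & $\le(\log\frac1\eps)^{1+o(1)}$\\
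\hline
\end{tabular}
\caption{Number of evaluations needed for loss $\eps$. The first column is classical.}\label{tab}
\end{table}

Without early termination, the exponent $d$ is the same for deterministic and randomized algorithms, and for local and global smoothness. With early termination, both distinctions change the exponent. Our bounds for general $L$ also identify the smallest margin at which the classical rate survives (Section~\ref{sec:plan}).

\section{Global Optimization with Early Termination}\label{sec:model}

We maximize a deterministic Borel function $f$ on $\W=[0,1]^D$ that attains its maximum $f^*$ at a point $x^*$. Throughout, $\norm{\cdot}$ is the maximum norm, and cubes are closed and axis-parallel. A \emph{cell} of depth $h$ is a cube of the regular partition of $\W$ with side $2^{-h}$.

\begin{definition}[Evaluation with margin $L$]\label{def:oracle}
Let $V^+$ be the largest value of $f$ at the earlier queries, with $V^+=-\infty$ initially. A query $x$ is \emph{completed}, and returns $f(x)$, if $f(x)\ge V^+-L$. Otherwise it is \emph{aborted}, and returns only that fact. It is a \emph{record} if $f(x)>V^+$. The \emph{loss} is $f^*-V^+$.
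\end{definition}

We use the standard assumptions of this field, with the slope normalized to one. Let $X_r=\{x\in\W:f(x)\ge f^*-r\}$.

\begin{assumption}[Local smoothness]\label{a:loc}
$f^*-f(x)\le\norm{x-x^*}$ for all $x\in\W$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a:lip}
$|f(x)-f(y)|\le\norm{x-y}$ for all $x,y\in\W$.
\end{assumption}

\begin{assumption}[Near-optimality dimension]\label{a:dim}
For every $r\in(0,1]$, the set $X_r$ can be covered by at most $Cr^{-d}$ cubes of side $r$.
\end{assumption}

Assumption~\ref{a:lip} implies Assumption~\ref{a:loc}. Assumption~\ref{a:dim} is often stated with packings, which changes only $C$. It implies that
\begin{equation}\label{eq:count}
\vol(X_r)\le Cr^{D-d},\quad\text{and $X_r$ meets at most $3^DCr^{-d}$ cells of side $r$.}
\end{equation}

Let $\Nl(\eps,L)$ be the least $n$ such that some randomized algorithm has loss at most $\eps$ after $n$ queries, with probability at least $2/3$, on every $f$ satisfying Assumptions~\ref{a:loc} and~\ref{a:dim}. Define $\NL(\eps,L)$ in the same way with Assumptions~\ref{a:lip} and~\ref{a:dim}. We take $0<\eps\le1/2$ and $0\le L\le1$, and write
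\[
\be=\max(\eps,L).
\]
Implicit constants depend only on $D$, $d$, and $C$, and a tilde hides powers of $\log(2/\eps)$.

When all evaluations are completed, the problem is well understood. The DOO algorithm (Munos, 2011) needs $O(\eps^{-d})$ queries for $d>0$ and $O(\log(1/\eps))$ for $d=0$, under Assumptions~\ref{a:loc} and~\ref{a:dim} alone. Bouttier, Cesari, Ducoffe, and Gerchinovitz (2020) gave corresponding bounds for the Piyavskii--Shubert algorithm. SOO (Munos, 2011) and LOGO dispense with knowledge of the smoothness, and SequOOL (Bartlett, Gabillon, \& Valko, 2019) does so at only a logarithmic cost. All of these algorithms rank cells by values that may lie well below $V^+$.

Early termination is also used in algorithm configuration, where it is called adaptive capping (Hutter, Hoos, Leyton-Brown, \& St\"utzle, 2009). The closest relative of the margin $L$ is the slack factor of Hutter, Hoos, and Leyton-Brown (2013), who censor runs at a multiple of the best running time and compare several multiples experimentally. Guarantees for capping procedures (Kleinberg, Leyton-Brown, \& Lucier, 2017; Weisz, Gy\"orgy, \& Szepesv\'ari, 2018) treat the configurations as an unstructured pool. Multi-fidelity optimization (Fiegel, Gabillon, \& Valko, 2020) does use smoothness, but there the algorithm chooses the accuracy of each evaluation. In Definition~\ref{def:oracle}, by contrast, what can be observed depends on the algorithm's own past success.

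This last feature is shared by the elitist black-box model for bit strings (Doerr \& Lengler, 2017), in which a second, slightly lower peak can trap an algorithm. That model restricts memory to the best points found. Our algorithms have unlimited memory, and only their feedback is restricted.

\section{Freezing Records in Optimistic Search Trees (FROST)}\label{sec:alg}

Under Definition~\ref{def:oracle}, a good value found too early hides the rest of the function. The FROST algorithm therefore keeps $V^+$ below $f^*$ while it narrows down the location of $x^*$. It then passes the remaining cells to a standard method, which we describe first.

\subsection{Predecessor: DOO Algorithm}

Let $S$ be a set of cells of side $u$. The procedure $\mathrm{DOO}(S)$ is a level-by-level form of DOO, started at a resolution at which the margin does no harm.
\begin{enumerate}[(i)]
\item Let $r$ be the largest power of two that is at most $\min(u,\be)$. Replace $S$ by its subcells of side $r$.
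\item Query the centers of all cells in $S$. Stop if $r\le\eps$.
\item Keep the cells whose query was completed with value at least $V^+-r/2$. Replace $S$ by their children, halve $r$, and return to (ii).
\end{enumerate}

\subsection{Description of FROST}\label{sec:frost}

Let $0<d<D$ and $\xi=\max(D-1-d,0)$, so that $\kappa=D-d+D\xi$. With each length $u\in(0,1]$ we associate
\begin{equation}\label{eq:par}
M=u^{-d},\qquad \sigma=uM^{-1/\kappa},\qquad
\Phi(u)=\frac{u^{D-d}}{\sigma^Du^d+L\sigma^{D-1}+\be^{\,D}}.
\end{equation}
We will use the identity
\begin{equation}\label{eq:id}
\sigma^{D-d}=\bigl(uM^{\xi/\kappa}\bigr)^D.
\end{equation}

A \emph{stage} receives a set $S$ of cells of side $u$ and a parameter $\theta\in(0,1]$. It sets
\[
s=\theta\sigma,\qquad k=\lceil 2\cdot3^DCM\rceil,\qquad a=L+\frac{s}{8k},\qquad R=\lambda u,
\]
where $\lambda$ is the largest power of two that is at most $M^{\xi/\kappa}$. Since $\xi/\kappa<1/d$, we have $R\le1$. Cells of side $R$ are called \emph{blocks}. The stage proceeds as follows.
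\begin{enumerate}[(i)]
\item Independently draw a uniform point $y_B$ in each block $B$ that contains a cell of $S$, and a uniform point $y'_Q$ in each $Q\in S$.
\item Give each $Q\in S$ a route with two parts. The \emph{approach} goes from $y_B$, where $B\supseteq Q$, to $y'_Q$ by changing the coordinates one at a time in a fixed order. The \emph{tour} then stays in $Q$ and snakes through the vertices of a regular grid on $Q$ with mesh in $[s/2,s]$. The \emph{list} of $Q$ is a sequence of points along this route, in steps of length at most $a$, that starts at $y_B$ and includes all grid vertices.
\item While some list is neither exhausted nor frozen, query the next point of any such list. If the query is completed, \emph{freeze} that list until $k$ further queries have been completed.
\item Return the children of the cells whose lists are not exhausted.
\end{enumerate}
FROST starts from $S=\{\W\}$ and runs stages with $u=1,\frac12,\frac14,\dots$ as long as
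\begin{equation}\label{eq:go}
L\le s/8\qquad\text{and}\qquad \sigma^Du^d+L\sigma^{D-1}\ge\be^{\,D}.
\end{equation}
It then calls $\mathrm{DOO}(S)$.

Small steps limit how much one record can raise $V^+$. They are borrowed from safe optimization (Sui, Gotovos, Burdick, \& Krause, 2015; Sergeyev, Candelieri, Kvasov, \& Perego, 2020), where queries must stay above a known threshold. Here they must stay below the unknown threshold $f^*-s/2$. The freezing rule, a tabu list in the sense of Glover (1989), achieves this without estimating $f^*$.

\subsection{A Variant for $d=0$}

Small steps give no protection when $f$ may be discontinuous. For $d=0$, random sampling suffices instead. The variant FROST-0 attaches an independent uniform point $x_\omega\in\omega$ to every cell $\omega$, and has an integer parameter $T\ge1$. It queries $x_\W$ and sets $S=\{\W\}$. For $h=0,T,2T,\dots$, it runs the following stage on the set $S$ of cells of depth $h$.
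\begin{enumerate}[(i)]
\item For $i=h+1,\dots,h+T$, make a pass over the unfrozen cells $Q\in S$, querying $x_\omega$ for the cells $\omega\subseteq Q$ of depth $i$. As soon as such a query is a record, freeze $Q$ for the rest of this step. Let $v_i$ be the value of $V^+$ after pass $i$.
\item Query $x_\omega$ for all subcells $\omega$ of depth $h+T$ of the frozen cells.
\item If $V^+>v_i+2^{-i}$ for some $i\in\{h+1,\dots,h+T\}$, remove the unfrozen cells from $S$. In either case, replace $S$ by its subcells of depth $h+T$.
\end{enumerate}
FROST-0 uses only records, so it runs with every margin $L\ge0$.

\section{Theoretical Results: Upper Bounds}\label{sec:upper}

We first analyze FROST under Lipschitz continuity, and then FROST-0 under local smoothness. Assumption~\ref{a:dim} is in force throughout this section.

\subsection{Analysis for Lipschitz Functions}

\begin{lemma}\label{lem:doo}
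Let Assumption~\ref{a:loc} hold, let $d>0$, and let some cell of $S$ contain $x^*$. Then $\mathrm{DOO}(S)$ reaches loss at most $\eps$ with $O\bigl(|S|(1+(u/\be)^D)+\eps^{-d}\bigr)$ queries.
\end{lemma}

\begin{proof}
The first level takes $O(|S|(1+(u/\be)^D))$ queries. A cell of side $r$ containing $x^*$ has center value at least $f^*-r/2$, so we are done if the first $r$ is at most $\eps$. Otherwise $r\le L$ at every level. The query at such a center is then completed, and its cell is kept. Every kept center lies in $X_r$, so by \eqref{eq:count} the next level takes $O(r^{-d})$ queries. Summing over the powers of two $r>\eps$ gives the claim.
\end{proof}

The next lemma shows that freezing holds the best value down.

\begin{lemma}\label{lem:freeze}
Let Assumption~\ref{a:lip} hold. Consider a stage with $L\le s/8$ in which
\textup{(a)} $V^+<f^*-s$ at the start,
\textup{(b)} no list starts in $X_s$, and
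\textup{(c)} at most $k$ lists meet $X_s$.
Then $V^+<f^*-s/2$ at the end of the stage, and no list of a cell containing $x^*$ is exhausted.
\end{lemma}

\begin{proof}
Let $V_0=f^*-s+L$. The first claim is clear if $V^+$ stays below $V_0$. Otherwise, let $t_0$ be the time of the first query with value at least $V_0$. By (a), it belongs to this stage. Call a completed query \emph{late} if it is made at time $t_0$ or afterward. Every late query lies in $X_s$. By the freezing rule, any $k+1$ or fewer consecutive completed queries come from distinct lists. Hence, by (c), there are at most $k$ late queries, and they come from distinct lists.

Let $x$ be a late query and let $V^+$ be the best value just before it. By (b), $x$ has a predecessor $x'$ in its list, and $f(x)\le f(x')+a$. If $x'$ was queried before $t_0$, then $f(x')<V_0$. Otherwise $x'$ was aborted, because its list has only one late query, and so $f(x')<V^+-L$. In both cases,
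\[
f(x)<\max(V^+,\,V_0+L)+\frac{s}{8k}.
\]
After at most $k$ late queries, the best value is therefore less than $V_0+L+s/8\le f^*-5s/8$.

The list of a cell containing $x^*$ has a point within $s/2$ of $x^*$. Its value is at least $f^*-s/2$, so it has not been queried.
\end{proof}

Let $\zeta=\xi$ if $\xi>0$, and $\zeta=D-d$ otherwise. In both cases $0<\zeta\le D-d$.

\begin{lemma}\label{lem:routes}
Given the earlier stages, conditions \textup{(b)} and \textup{(c)} hold with probability $1-O(\theta^\zeta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:count} and \eqref{eq:id}, condition (b) fails with probability at most
\[
\sum_B\frac{\vol(X_s\cap B)}{R^D}\le\frac{Cs^{D-d}}{R^D}\le2^DC\theta^{D-d}.
\]
Since $X_s\subseteq X_u$, at most $k/2$ cells of $S$ meet $X_s$. If $\xi=0$, then $R=u$ and each route stays in its own cell, so (c) holds.

Let $\xi>0$. Fix a cube $A$ of side $s$ and a block $B$. If $Q$ is uniform among the $\lambda^D$ cells of side $u$ in $B$, then $y_B$ and $y'_Q$ are independent and uniform in $B$. On each of the $D$ segments of the approach, $D-1$ coordinates are constant, and these are independent and uniform. Thus the approach meets $A$ with probability at most $D(s/R)^{D-1}$. The set $X_s$ is covered by $Cs^{-d}$ such cubes, each of which meets at most $3^D$ blocks. The expected number of approaches that meet $X_s$ is therefore at most
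\[
3^DCs^{-d}\,\lambda^D\,D(s/R)^{D-1}=3^DCD\,\lambda\,(s/u)^{\xi}M\le3^DCD\,\theta^\xi M.
\]
By Markov's inequality, this number exceeds $k/2$ with probability at most $D\theta^\xi$.
\end{proof}

Lemmas~\ref{lem:doo}--\ref{lem:routes} give the upper half of our main result.

\begin{theorem}\label{thm:upper}
For $0<d<D$,
\[
\NL(\eps,L)=\tilde O\Bigl(\eps^{-d}+\sup_{0<u\le1}\Phi(u)\Bigr)
\qquad\text{and}\qquad
\NL(\eps,0)=O(\eps^{-d^*}).
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:go} implies $u\ge\sigma\ge\be/2$, so there are $O(\log(2/\eps))$ stages. Use $\theta=c\,(\log(2/\eps))^{-1/\zeta}$ in all of them, with a small constant $c>0$. By Lemma~\ref{lem:routes}, conditions (b) and (c) hold in every stage with probability at least $2/3$. Condition (a) holds in the first stage. Since $s$ is at least halved from one stage to the next, Lemma~\ref{lem:freeze} propagates (a) and shows that some cell of $S$ always contains $x^*$. By Lemma~\ref{lem:doo}, the final loss is at most $\eps$.

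We now count the queries. At most $k$ lists are frozen at any time, so $|S|=O(M)$ in every stage and in the final call. We have $\lambda\le(u/\sigma)^\xi\le(u/s)^{D-1}$, so a route has length $O(R+u^Ds^{1-D})=O(u^Ds^{1-D})$. As $a\le s$, its list needs $O(u^Ds^{1-D}/a)$ points. A stage therefore takes
\begin{equation}\label{eq:cost}
O\Bigl(\frac{u^{D-d}}{s^Du^d+Ls^{D-1}}\Bigr)
\end{equation}
queries, which is $O(\theta^{-D}\Phi(u))$ by \eqref{eq:go}. At the first $u$ that violates \eqref{eq:go}, we have $u\ge\be/4$, so the final call takes $O(u^{D-d}\be^{\,-D}+\eps^{-d})$ queries. Whichever inequality of \eqref{eq:go} is violated, the denominator of $\Phi(u)$ is $O(\theta^{-D}\be^{\,D})$. Hence $u^{D-d}\be^{\,-D}=O(\theta^{-D}\Phi(u))$, and the first bound follows.

For $L=0$, condition \eqref{eq:go} reads $u^{1+d/\kappa+d/D}\ge\eps$. Let $u_1$ be the last side that satisfies it. In the stage with side $u$, use $\theta=c\,(u_1/u)^{d/\kappa}$ instead. Then $s=c\,u\,u_1^{d/\kappa}$ is halved at each stage, and the failure probabilities form a geometric series with sum $O(c^\zeta)$. The costs \eqref{eq:cost} become $O(u^{-2d}u_1^{-dD/\kappa})$, with sum $O(u_1^{-2d-dD/\kappa})=O(\eps^{-d^*})$. The final call takes $O(u_1^{D-d}\eps^{-D}+\eps^{-d})=O(\eps^{-d^*})$ queries.
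\end{proof}

\subsection{Analysis for Near-Optimality Dimension Zero}

In this section, Assumption~\ref{a:loc} holds and $d=0$. Put $k_0=\lfloor3^DC\rfloor$. A stage of FROST-0 is \emph{bad} if $v_i\ge f^*-2^{1-i}$ for all of its passes $i$. Thus a bad stage is one in which the best value is always about as good as the resolution guarantees, or better.

\begin{lemma}\label{lem:inv}
At the start of the stage with depth $h$, some cell of $S$ contains $x^*$, and $V^+\ge f^*-2^{-h}$. Step \textup{(i)} has at most $k_0$ records. If the stage is not bad, the test in step \textup{(iii)} succeeds.
\end{lemma}

\begin{proof}
The first claim holds for $h=0$. Assume it for $h$, and let $Q^*\in S$ contain $x^*$. Every record of the stage lies in $X_{2^{-h}}$, and each record in step (i) freezes a new cell. By \eqref{eq:count}, there are at most $k_0$ such records. Every subcell of $Q^*$ of depth $h+T$ is queried in step (i) or (ii), after which $V^+\ge f^*-2^{-h-T}$. If $Q^*$ is not frozen, then $v_i\ge f^*-2^{-i}$ for all $i$, and the test fails. Hence $Q^*$ is never removed, which completes the induction. If the stage is not bad, some $i$ satisfies $v_i+2^{-i}<f^*-2^{-i}\le V^+$.
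\end{proof}

A bad stage requires a few sample points to do the work of $T$ passes, and this is unlikely.

\begin{lemma}\label{lem:bad}
Let $\Lambda=\bigl(2^{2D+1}C(T+1)\bigr)^{k_0+1}$. Any $q$ given consecutive stages are all bad with probability at most $(\Lambda2^{-DT})^q$.
\end{lemma}

\begin{proof}
For each of the $qT$ passes $i$, let $\omega(i)$ be the cell whose point is the latest record at the end of pass $i$. Its depth is at most $i$. Split the passes into maximal intervals on which $\omega(i)$ is constant. Different intervals have different cells, and by Lemma~\ref{lem:inv}, at most $k_0+1$ intervals begin in each stage. There are at most $(T+1)^{(k_0+1)q}$ such splittings.

If all $q$ stages are bad, the cell $\omega$ of an interval $[i,i']$ has depth at most $i$, and $x_\omega\in X_{2^{1-i'}}$. By \eqref{eq:count},
\[
\sum_{\omega\text{ of depth}\le i}\Pr\bigl(x_\omega\in X_{2^{1-i'}}\bigr)
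\le2^{Di+1}\,C\,2^{D(1-i')}=2^{2D+1}C\,2^{-D(i'-i+1)}.
\]
The points of distinct cells are independent. For a fixed splitting, the probability that suitable distinct cells exist is thus at most the product of these sums, which is at most $(2^{2D+1}C)^{(k_0+1)q}\,2^{-DTq}$. A union bound over the splittings finishes the proof.
\end{proof}

\begin{theorem}\label{thm:zero}
Let $d=0$ and $h_\eps=\lceil\log_2(1/\eps)\rceil$. For every $L\ge0$, as $\eps\to0$,
\[
\Nl(\eps,L)\le h_\eps\exp\Bigl(O\bigl(\sqrt{\log h_\eps\,\log\log h_\eps}\,\bigr)\Bigr).
\]
In particular, $n$ queries suffice for loss $\exp(-n^{1-o(1)})$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Run $\lceil h_\eps/T\rceil$ stages with $T=\lceil\sqrt{\log h_\eps\log\log h_\eps}\,\rceil$. By Lemma~\ref{lem:inv}, the loss is then at most $\eps$. For small $\eps$ we have $\Lambda2^{-DT}\le2^{-T/2}$. Let $q_0=\lceil2\log_2(6h_\eps)/T\rceil$, and let $A$ be the event that no $q_0$ consecutive stages are all bad. By Lemma~\ref{lem:bad}, $\Pr(A)\ge5/6$.

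A stage that directly follows exactly $q$ consecutive bad stages has $|S|\le k_02^{DT(q+1)}$, and it takes at most $3|S|2^{DT}$ queries. Hence the number $n$ of queries in all stages satisfies
\[
\E[n\mathbf 1_A]\le h_\eps\sum_{q<q_0}(\Lambda2^{-DT})^q\,3k_02^{DT(q+2)}\le3k_0h_\eps\,2^{2DT}\Lambda^{q_0}.
\]
Since $q_0\log\Lambda=O(T)$, the right side is $h_\eps e^{O(T)}$. By Markov's inequality, $n$ is at most six times this bound with probability at least $2/3$.
\end{proof}

The smoothness enters FROST-0 only through the test in step (iii). Without the test, we still obtain a stretched exponential rate, on a class that contains the one in Theorem~2 of Kawaguchi et al.\ (2016).

\begin{corollary}[Unknown smoothness]\label{cor:free}
Suppose that $f^*-f(x)\le\beta\norm{x-x^*}^\alpha$ for all $x$, and that $X_{\beta r^\alpha}$ can be covered by $C$ cubes of side $r$ for every $r\in(0,1]$. Given a budget $n$, run FROST-0 with $T=\lceil\log_2n/(3D)\rceil$, always removing the unfrozen cells. This algorithm does not use $\alpha$, $\beta$, or $C$, and its loss is at most $\exp(-n^{1/3-o(1)})$ with probability at least $2/3$.
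\end{corollary}

\begin{proof}
The algorithm uses only which queries are records. We may therefore replace $f$ by $-((f^*-f)/\beta)^{1/\alpha}$, which satisfies Assumptions~\ref{a:loc} and~\ref{a:dim} with $d=0$. The algorithm agrees with FROST-0 until the first bad stage. By Lemma~\ref{lem:bad}, with probability at least $2/3$, none of the first $\lfloor2^{DT}/(3\Lambda)\rfloor=n^{1/3-o(1)}$ stages is bad. These stages take at most $k_02^{3DT}/\Lambda=o(n)$ queries, and Lemma~\ref{lem:inv} bounds the loss after them.
\end{proof}

\section{Theoretical Results: Lower Bounds}\label{sec:lower}

In this section, $C$ is at least a constant $C_0(D,d)$. Each hard function is obtained from a function $f_0\le-2\eps$ by \emph{planting} an optimum at a point $z$:
\[
f_z(x)=\max\{f_0(x),\,-\norm{x-z}\}.
\]
Then $f_z$ has maximum $0$ and satisfies Assumption~\ref{a:loc}. It satisfies Assumption~\ref{a:lip} if $f_0$ does. We say that the planting has \emph{radius} $\rho$ if $f_z(x)=f_0(x)$ whenever $\norm{x-z}>\rho$. In that case, the runs on $f_z$ and $f_0$ with the same random bits agree until a query comes within $\rho$ of $z$. Consequently,
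\begin{equation}\label{eq:plant}
\text{loss at most $\eps$ on $f_z$ requires the run on $f_0$ to query within $\rho$ of $z$.}
\end{equation}

As a first use, we recall why the classical bound
\begin{equation}\label{eq:classic}
\Nl(\eps,L)\ge\NL(\eps,L)=\Omega(\eps^{-d})
\end{equation}
holds for $0<d<D$. Take $K=[0,\eps^{1-d/D}]^D$ and $f_0=-2\eps-\dist(\cdot,K)$, and let $z$ be uniform in the concentric cube of half the side of $K$. For small $\eps$, the planting has radius $2\eps$, and each query comes that close to $z$ with probability $O(\eps^d)$. The set $X_r$ is covered by $O(1)$ cubes of side $r$ if $r<2\eps$, and by $O(1+\eps^{D-d}r^{-D})=O(r^{-d})$ such cubes otherwise.

\subsection{Analysis for Deterministic Algorithms}

A deterministic algorithm can be trapped by its first query.

\begin{theorem}\label{thm:det}
Let $0\le d<D$. A deterministic algorithm that reaches loss $\eps$ on every function satisfying Assumptions~\ref{a:lip} and~\ref{a:dim} needs at least $(6\be)^{-D}$ queries in the worst case. For $d>0$, the deterministic complexity is $\Theta(\be^{\,-D}+\eps^{-d})$ under either Assumption~\ref{a:loc} or Assumption~\ref{a:lip}.
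\end{theorem}

\begin{proof}
Let $x_1$ be the first query, and run the algorithm on $f_0(x)=-2\eps-\norm{x-x_1}$ for $n<(6\be)^{-D}$ queries. Some $z\in\W$ is farther than $3\be\ge2\eps+L$ from all of them. At these queries, the cone planted at $z$ is below $-2\eps-L$, while $V^+=-2\eps$ from the first query on. So $f_z$ produces the same answers as $f_0$, and the loss on $f_z$ is $2\eps$. Each set $X_r$ of $f_z$ is covered by $2^{D+1}$ cubes of side $r$. The last claim follows from \eqref{eq:classic} and Lemma~\ref{lem:doo} with $S=\{\W\}$.
\end{proof}

\subsection{Searching for Many Hidden Peaks}

Both randomized lower bounds use the following setting. We have finitely many \emph{tiles} $Q_i$, which are cubes of side $u$ with disjoint interiors. The points $z_i$ are independent, and $z_i$ is uniform in the concentric cube $Q_i'$ of side $u/2$. The function is
\begin{equation}\label{eq:peaks}
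f_0(x)=\max\Bigl\{g(x),\ \max_i\phi_i(\norm{x-z_i})\Bigr\},
\end{equation}
where $g$ is a fixed real function, and each $\phi_i$ is fixed, nonincreasing, and may take the value $-\infty$. An algorithm makes at most $n$ queries, starting from any fixed value of $V^+$.

A query $x$ \emph{sees} peak $i$ if $\phi_i(\norm{x-z_i})$ is finite and at least $V^+-L$. We require that this can happen only when $\norm{x-z_i}<u/4$, and hence only in the interior of $Q_i$. A query that does not see peak $i$ receives the same answer as if that peak were deleted, and it \emph{excludes} a ball around $x$, possibly empty, as a location of $z_i$. A peak is \emph{fresh} while it has not been seen and its excluded balls cover at most half of $Q_i'$. Let $Y$ be the number of queries that see a fresh peak.

\begin{lemma}\label{lem:peaks}
\textup{(a)} Given the past, if the next query $x$ lies in the interior of the tile of a fresh peak $i$, then $\norm{x-z_i}^D$ falls in any prescribed interval of length $\tau$ with probability at most $2(4/u)^D\tau$.

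\textup{(b)} For $\rho<u/4$, the expected number of peaks $i$ with a query within $\rho$ of $z_i$ is at most $2\E Y+2n(4\rho/u)^D$.
\end{lemma}

\begin{proof}
Fix the random bits of the algorithm, and include in the past the location of each peak from the time it is first seen. A given past constrains each unseen $z_i$ only to avoid its excluded balls, so $z_i$ is uniform on the rest of $Q_i'$. For a fresh peak, its density is at most $2(2/u)^D$. The event in (a) corresponds to a set of volume at most $2^D\tau$, which proves (a).

For (b), fix also all $z_j$ with $j\ne i$. The run with peak $i$ deleted defines a fixed sequence of balls, and peak $i$ is first seen at the first ball that contains $z_i$. Consider the balls before which at most half of $Q'_i$ has been covered, and let $\mu$ be the fraction of $Q_i'$ that they cover. The peak is seen while fresh with probability $\mu$. If $\mu\le1/2$, these are all the balls, and the peak cannot lose freshness in any other way. If $\mu>1/2$, then $1<2\mu$. In both cases it loses freshness with probability at most $2\mu$. Hence the expected number of peaks that lose freshness is at most $2\E Y$. By (a), each query comes within $\rho$ of a fresh peak with probability at most $2(4\rho/u)^D$.
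\end{proof}

\subsection{Analysis for Lipschitz Functions}

The construction explains the form of $\Phi$. We hide about $M$ peaks of equal height, of which one is secretly higher. Walls and hidden plateaus force the best value to within about $\sigma$ of the maximum before most of the peaks can be reached. To find many peaks afterward, the algorithm must share the remaining gap among them, so most sightings must fall in a thin shell around a peak. The three terms in the denominator of $\Phi$ are the volume of this shell, the volume added by the margin, and the volume of the summit.

\begin{theorem}\label{thm:lower}
For $0<d<D$, we have $\NL(\eps,L)=\Omega(\Phi(u))$ uniformly in $u\in(0,1]$. Consequently,
\[
\NL(\eps,L)=\tilde\Theta\Bigl(\eps^{-d}+\sup_{0<u\le1}\Phi(u)\Bigr)
\qquad\text{and}\qquad
\NL(\eps,0)=\Theta(\eps^{-d^*}).
\]
\end{theorem}

\begin{proof}
The consequences follow from Theorem~\ref{thm:upper} and \eqref{eq:classic}, since $\Phi(u)=\eps^{-d^*}/2$ when $L=0$ and $u^{1+d/\kappa+d/D}=\eps$.

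If $u$ exceeds a positive constant, then $\Phi(u)=O(1)$. If $\be\ge u/20$, then $\Phi(u)\le u^{D-d}\be^{\,-D}=O(\eps^{-d})$, and \eqref{eq:classic} applies. We may thus assume that $u$ is small and that $\sigma,\be<u/20$. In this proof we set
\[
s=\sigma+2\eps,\qquad\lambda=\lceil M^{\xi/\kappa}\rceil,\qquad R=\lambda u,\qquad b=\lfloor M^{1/D}/\lambda\rfloor.
\]
Then $s+L<u/4$. Since $1/D-\xi/\kappa=(D-d)/(D\kappa)>0$, we may also assume $b\ge30$.

\emph{Construction.} Divide $K=[0,bR]^D\subseteq\W$ into $m=b^D$ blocks of side $R$, and into $M'=(b\lambda)^D$ tiles of side $u$. Here $2^{-D}M\le M'\le M$. Independently for each block, cut it into $\lfloor b/30\rfloor^D$ equal cubes and choose one uniformly as its \emph{plateau}. Any fixed point of a block lies in its plateau with probability at least $30/m$. By \eqref{eq:id}, the plateaus have total volume $O(R^D)=O(\sigma^{D-d})$. Let $Z$ be the union of the plateaus and the boundaries of the blocks. Define $f_0$ by \eqref{eq:peaks} with
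\[
g(x)=-s-\dist(x,Z),\qquad\phi_i(y)=-\max(y,2\eps).
\]
Plant the optimum at $z_I$, where $I$ is an independent uniform tile. The planting has radius $2\eps$, and the result satisfies Assumption~\ref{a:lip}.

\emph{Verification of Assumption~\ref{a:dim}.} For $r\ge u$, the set $X_r$ lies within $r$ of $K$. It is covered by $O(1+M(u/r)^D)=O(r^{-d})$ cubes of side $r$. For $r<u$, the peaks need $O(M)=O(r^{-d})$ cubes. The function $g$ contributes only if $r\ge s\ge\sigma$, and only within $r$ of $Z$. The plateaus then need $O(m+\sigma^{D-d}r^{-D})=O(r^{-d})$ cubes. The boundaries need $O(m(R/r)^{D-1})$ cubes, and
\[
m(R/r)^{D-1}\le M\lambda^{-1}(u/r)^{D-1}\le M(u/r)^d=r^{-d},
\]
because $(u/r)^{D-1-d}\le(u/\sigma)^\xi\le\lambda$.

\emph{Entering many blocks raises the best value.} Consider a run of $n$ queries on $f_0$. A block $B$ is \emph{entered} at the first query in its interior. If $x$ is not in the interior of $B$, then the plateau of $B$ is no closer to $x$ than $\partial B$ is. Moreover, each peak in $B$ satisfies
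\[
\phi_i(\norm{x-z_i})\le-\dist(x,\partial B)-u/4\le g(x).
\]
So the run does not depend on the contents of a block until that block is entered. Each entering query therefore lands in a plateau with conditional probability at least $30/m$, and after such a query $V^+\ge-s$.

Let $t_1$ be the time at which the $\lceil m/10\rceil$th block is entered, or $n$ if this never happens. The probability that this many blocks are entered and yet $V^+<-s$ after time $t_1$ is at most $(1-30/m)^{m/10}\le e^{-3}<0.05$. The probability that tile $I$ lies in a block entered by time $t_1$ is at most $\lceil m/10\rceil/m<0.14$.

\emph{Few peaks are found afterward.} Suppose that $V^+\ge-s$ after time $t_1$. Condition on the run up to $t_1$, on all plateaus, and on the peaks in the entered blocks, and absorb those peaks into $g$. The remaining $z_i$ are still independent and uniform. Since $s+L<u/4$, Lemma~\ref{lem:peaks} applies to the rest of the run.

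Write $G=-V^+\in[2\eps,s]$ and $\tau=100s^D/M'$. A query that sees a fresh peak at distance $y$ has $y\le G+L$. So at least one of the following holds:
\[
y\le2\eps;\qquad G^D-\tau\le y^D\le(G+L)^D;\qquad y>2\eps\ \text{ and }\ y^D<G^D-\tau.
\]
In the third case the query lowers $G^D$ by more than $\tau$, which can happen at most $s^D/\tau=M'/100$ times. Applying Lemma~\ref{lem:peaks}(a) to the first two cases gives
\[
\E Y\le\frac{M'}{100}+2n\Bigl(\frac4u\Bigr)^D\Bigl((2\eps)^D+\tau+DL(s+L)^{D-1}\Bigr).
\]
The last factor is $O(\sigma^Du^d+L\sigma^{D-1}+\be^{\,D})=O(Mu^D/\Phi(u))$. By Lemma~\ref{lem:peaks}(b) with $\rho=2\eps$, the expected number of remaining peaks with a query within $2\eps$ is at most $M'\bigl(0.02+O(n/\Phi(u))\bigr)$.

Since $I$ is independent of the run on $f_0$, statement \eqref{eq:plant} bounds the average success probability by $0.05+0.14+0.02+O(n/\Phi(u))$. To reach $2/3$, we need $n=\Omega(\Phi(u))$.
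\end{proof}

The boundaries of the blocks have dimension $D-1$. When $d\ge D-1$, Assumption~\ref{a:dim} allows a wall around every tile. When $d<D-1$, many tiles must share a wall, and FROST exploits this by sharing starting points. This is the source of the two cases in \eqref{eq:dstar}.

\subsection{Analysis for Locally Smooth Functions}

Under Assumption~\ref{a:loc} alone, a peak can be a staircase, which cannot be climbed in small increments. For every $d>0$, this removes almost all of the benefit of randomization.

\begin{theorem}\label{thm:loc}
For $0<d<D$, we have $\Nl(\eps,L)=\tilde\Theta(\be^{\,-D}+\eps^{-d})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:doo} and \eqref{eq:classic}, it suffices to prove the lower bound $\tilde\Omega(\be^{\,-D})$ for small $\be$. Let $M=\log^2(1/\be)$ and $u=M^{-1/d}$. Divide $K=[0,\lfloor M^{1/D}\rfloor u]^D$ into $M'=\Theta(M)$ tiles of side $u$. Put $r_j=2^{-j}u/8$, and let $J$ be the largest integer with $r_J\ge100\be$. Then $1\le J=O(\log(1/\be))$ and $r_J<200\be$.

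Peak $i$ has $J$ \emph{steps}, defined in terms of $y=\norm{x-z_i}$. Step $j$ is the set $r_j<y\le r_{j-1}$ for $1\le j<J$, and step $J$ is the set $y\le r_{J-1}$. Let the $U_{ij}$ be independent and uniform in $[1/2,1]$. Define $f_0$ by \eqref{eq:peaks} with
\[
g(x)=-r_0-\dist(x,K),\qquad
\phi_i(y)=\begin{cases}-U_{ij}r_j&\text{on step }j,\\-\infty&\text{if }y>r_0.\end{cases}
\]
Each $\phi_i$ is nonincreasing and exceeds $g$ on its steps, and $f_0\le-50\be$. Plant the optimum at $z_I$ for an independent uniform $I$. The planting has radius $r_J$, because $\phi_i(y)\ge-y$ for $r_J<y\le r_0$, and $g(x)\ge-y$ for $y>r_0$.

Assumption~\ref{a:dim} holds. Indeed, $\phi_i(y)\le-y/4$, so for $r<r_0$ the set $X_r$ lies in $M'\le r^{-d}$ balls of radius $4r$. For $r\ge r_0$, it lies within $r$ of $K$ and is covered by $O(1+M(u/r)^D)=O(r^{-d})$ cubes of side $r$.

In the run on $f_0$, the number $Y$ is at most the number of steps on which some query is completed. If the first query on a step is aborted, so are all later ones. Fix $j$, and list the variables $U_{ij}$ in the order in which their steps are first queried, padding the list to length $M'$ with independent copies. The run does not depend on $U_{ij}$ before its step is queried, so the entries of this list are independent and uniform. The first query on the $l$th of these steps is completed only if its entry exceeds no earlier entry by more than $L/r_j$. The $l$th entry is the smallest so far with probability $1/l$, and it lies within $L/r_j$ above the earlier minimum with probability at most $2L/r_j$. Therefore, for small $\be$,
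\[
\E Y\le J(1+\ln M')+4M'L/r_J\le0.05M'.
\]
Apply Lemma~\ref{lem:peaks}(b) conditionally on the $U_{ij}$, and average. By \eqref{eq:plant}, the success probability is at most $0.1+2n(800\be/u)^D/M'$. Hence
\[
n=\Omega\bigl(Mu^D\be^{\,-D}\bigr)=\Omega\Bigl(\be^{\,-D}\bigl(\log(1/\be)\bigr)^{-2(D-d)/d}\Bigr).\qedhere
\]
\end{proof}

\section{Choosing the Margin in Policy Search}\label{sec:plan}

We now return to planning, where $f(x)$ is the return of the policy with parameter $x$. The stopping test of LOGO-OP never interrupts a rollout whose return is at least $V^+-L$. It thus provides at least the feedback of Definition~\ref{def:oracle}, and our upper bounds apply to the number of rollouts.

An interrupted rollout also reveals its first rewards, but these do not help in the worst case. Our hard functions take values in $[-1,0]$. Consider a black-box simulator with horizon $H$ and maximum reward $0$, in which policy $x$ receives $-1/H$ at each step until its return reaches $f(x)$, with a smaller last payment if necessary, and $0$ afterward. If $f(x)<V^+-L-1/H$, every reward seen before the interruption equals $-1/H$. Otherwise, the rewards are determined by $f(x)$. The observed rewards can therefore be reconstructed from an evaluation with margin $L+1/H$. Our lower bounds, with that margin, apply to planners that see every reward.

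The following corollary gives the price of a margin that is at least the target accuracy.

\begin{corollary}\label{cor:margin}
Let $0<d<D$ and $L\ge\eps$. Then $\Nl(\eps,L)=\tilde\Theta(L^{-D}+\eps^{-d})$ and
\[
\NL(\eps,L)=\tilde\Theta\bigl(L^{-d^\dagger}+\eps^{-d}\bigr),\qquad
d^\dagger=\max\Bigl\{\frac{d(2\kappa+D)}{\kappa+d\kappa+d},\ \frac{d(\kappa+D)}{\kappa+d}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:loc}. For the second, we maximize $\Phi$ with $\be=L$. Where $\sigma u^d\ge L$, we have $\Phi=\Theta(u^{-2d-dD/\kappa})$, and this power decreases in $u$. Where $\sigma\le L$, we have $\Phi=\Theta(u^{D-d}L^{-D})$, and this power increases in $u$. In between, $\Phi=\Theta(u^{D-d}\sigma^{1-D}/L)$, which is again a power of $u$. Up to a constant, the supremum is thus attained at $\sigma u^d=L$ or at $\sigma=L$. These two points give the two exponents, and Theorem~\ref{thm:lower} applies.
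\end{proof}

A larger margin can simulate a smaller one, so both complexities are nonincreasing in $L$. Up to logarithmic factors, the smallest margin that preserves the classical rate $\eps^{-d}$ is therefore $\eps^{d/D}$ under local smoothness, and $\eps^{d/d^\dagger}$ under Lipschitz continuity. For $D=2$ and $d=1$, these margins are $\eps^{1/2}$ and $\eps^{2/3}$. Since $d^\dagger>d$, a margin equal to the target accuracy is always too small when $0<d<D$.

\section{Conclusions}

In this paper, we determined what the early termination rule of LOGO-OP costs in evaluations. For $0<d<D$, the bounds match up to logarithmic factors at every margin, and up to constants for Lipschitz functions at $L=0$. For $d=0$, randomization retains an almost exponential rate even at $L=0$, where deterministic algorithms fall back to grid search.

Several limitations remain. FROST uses $d$, $C$, and the Lipschitz constant, and among our guarantees only Corollary~\ref{cor:free} is free of such knowledge. We do not know whether the factor $h_\eps^{o(1)}$ in Theorem~\ref{thm:zero} is necessary. Our results are theoretical, and they count evaluations. The simulator time saved by each interruption depends on how rewards are spread over the horizon, and it must be weighed against the costs found here. Finally, the lower bounds concern thresholds tied to the single best value. They do not apply to rules that compare each evaluation with a lower reference value, and they give a reason to consider such rules when a small margin is desired.

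\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Bartlett, P.~L., Gabillon, V., \& Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In \emph{Algorithmic Learning Theory}. arXiv:1810.00997.
\item Bouttier, C., Cesari, T., Ducoffe, M., \& Gerchinovitz, S. (2020). Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.
\item Doerr, C., \& Lengler, J. (2017). Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms? \emph{Evolutionary Computation}, 25(4), 587--606.
\item Fiegel, C., Gabillon, V., \& Valko, M. (2020). Adaptive multi-fidelity optimization with fast learning rates. In \emph{Artificial Intelligence and Statistics}.
\item Glover, F. (1989). Tabu search---Part I. \emph{ORSA Journal on Computing}, 1(3), 190--206.
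\item Hutter, F., Hoos, H.~H., \& Leyton-Brown, K. (2013). Bayesian optimization with censored response data. arXiv:1310.1947.
\item Hutter, F., Hoos, H.~H., Leyton-Brown, K., \& St\"utzle, T. (2009). ParamILS: An automatic algorithm configuration framework. \emph{Journal of Artificial Intelligence Research}, 36, 267--306.
\item Kawaguchi, K., Maruyama, Y., \& Zheng, X. (2016). Global continuous optimization with error bound and fast convergence. \emph{Journal of Artificial Intelligence Research}, 56, 153--195.
\item Kleinberg, R., Leyton-Brown, K., \& Lucier, B. (2017). Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. In \emph{International Joint Conference on Artificial Intelligence}.
\item Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{Advances in Neural Information Processing Systems}.
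\item Sergeyev, Y.~D., Candelieri, A., Kvasov, D.~E., \& Perego, R. (2020). Safe global optimization of expensive noisy black-box functions in the $\delta$-Lipschitz framework. arXiv:1908.06010.
\item Sui, Y., Gotovos, A., Burdick, J., \& Krause, A. (2015). Safe exploration for optimization with Gaussian processes. In \emph{International Conference on Machine Learning}.
\item Weisz, G., Gy\"orgy, A., \& Szepesv\'ari, C. (2018). LeapsAndBounds: A method for approximately optimal algorithm configuration. In \emph{International Conference on Machine Learning}.
\end{list}

\end{document}
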